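# Statistical and Computational Limits of Regularizing Random Effects in Gaussian Linear Mixed Models with Collinear Covariates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear mixed model; Elastic Net; Collinearity; Minimax rate; Computational lower bound

## Abstract

The Elastic Net was brought to linear mixed models in order to regularize many random effects whose covariates are highly correlated. We ask how much accuracy this collinearity must cost. The model has $m$ subjects, a fixed number (at least two) of observations per subject, and polynomially many centered Gaussian covariates with bounded variances and arbitrary correlations. The random effects have a well-conditioned correlation matrix, and their standard deviations lie in an $\ell_s$ ball, $0<s\le2$. The loss is the mean squared error of the fitted within-subject covariance.

Up to logarithmic factors, the minimax rate is $m^{-(4-s)/(4+s)}$. A single polynomial-time estimator attains it for every $s\ge5-\sqrt{17}\approx0.877$. This range contains both components of the Elastic Net, with rates $m^{-3/5}$ for the LASSO ball and $m^{-1/3}$ for the ridge ball. Assuming that negative-spike sparse PCA is hard, the threshold is exact: for every smaller $s$, polynomial-time estimators lose a power of $m$. Under the same assumption, the best polynomial-time exponent is exactly $(6-s)/8$ for $2/3\le s\le5-\sqrt{17}$. With uncorrelated covariates of unit variance there is no gap at any $s$.

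## 1 Introduction

Linear mixed models (LMMs) let regression coefficients vary between subjects. When many covariates may carry a random effect, the covariance matrix of those effects has to be regularized. Bondell et al. (2010) do this with an Adaptive LASSO penalty on the scale parameters of a Cholesky factor. Sidi, Ritov and Ungar (2017) use an Elastic Net penalty, with the aim of handling highly correlated covariates. They also suggest that the intraclass correlation (ICC) could guide the selection.

Their proposal raises a question that no particular penalty settles. If the scale parameters are small in the norms being penalized, how well can the random effects covariance be learned under arbitrary collinearity, and can that accuracy be reached in polynomial time?

For fixed effects in an $\ell_1$ ball, the squared prediction error available without design conditions is of order $m^{-1/2}$ up to logarithms (Greenshtein and Ritov, 2004; Raskutti et al., 2011). We show that random effects behave differently. With Gaussian covariates and a well-conditioned correlation matrix for the effects, the $\ell_1$ rate is $m^{-3/5}$. The $\ell_2$ ball, which imposes no sparsity, still admits the rate $m^{-1/3}$. Both are attained in polynomial time on every design, up to logarithms. For sparser classes we locate, under a published hardness conjecture, the exact point at which collinearity starts to cost a power of $m$.

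Section 2 gives the model and earlier work, and Section 3 a reparameterization. Sections 4 and 5 define and tune the estimator. Section 6 states the theorems and Section 7 discusses their scope. Proofs are in the Appendix.

## 2 Model

For subjects $i=1,\dots,m$ and observations $j=1,\dots,n$, with $n\ge2$ fixed, let

$$y_{ij}=x_{ij}'\beta+z_{ij}'b_i+\epsilon_{ij},\qquad b_i\sim N_q(0,D),\quad \epsilon_{ij}\sim N(0,\sigma^2).\tag{1}$$

The vectors $(x_{ij},z_{ij})$ are i.i.d. centered Gaussian, and $\Sigma=\mathrm{Cov}(z_{ij})$ is unknown. Covariates, random effects and errors are mutually independent.

Two responses of one subject, at covariates $z$ and $\tilde z$, have covariance $z'D\tilde z$. For independent $z,\tilde z\sim N(0,\Sigma)$ we therefore use the loss

$$\mathcal L(\hat D)=E_{z,\tilde z}\{z'(\hat D-D)\tilde z\}^2=\|\Sigma^{1/2}(\hat D-D)\Sigma^{1/2}\|_F^2.\tag{2}$$

It is meaningful even when $\Sigma$ is singular and $D$ is not identifiable.

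Bondell et al. (2010) and Ibrahim et al. (2011) prove oracle properties in fixed dimension. Fan and Li (2012) allow growing dimension under conditions on the design and on a proxy covariance matrix. The theorems of Sidi et al. (2017) concern local maximizers. Li et al. (2022) obtain optimal rates for finitely many variance components.

Three further papers allow many candidate random effects. Ramesh et al. (2019) find the sample size needed to recover the support of a diagonal $D$ when the design entries are independent. Thompson et al. (2025) bound the risk of a nonconvex $\ell_0$ estimator, also for diagonal $D$. Chen et al. (2026) analyze a convex moment method for general $D$ under irrepresentability and a minimum eigenvalue condition. Like them and Ahn et al. (2012), we work with products of responses within a subject.

Computational lower bounds under collinearity are known for fixed effects (Zhang et al., 2014; Gao and Aragam, 2025). The closest to ours are those of Buhai et al. (2024) and Kelner et al. (2024), who reduce negative-spike sparse PCA to sparse regression. We use their observation that a negative spike hides a sparse linear dependence. We are not aware of earlier minimax or computational exponents for the classes studied here.

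| Research | Form of $D$ | Method | Guarantee |
|---|---|---|---|
| Sidi et al. (2017) | General | Nonconvex | Local maximizer |
| Ramesh et al. (2019) | Diagonal, sparse | Closed form | Support, independent design |
| Thompson et al. (2025) | Diagonal, sparse | Nonconvex | Risk bound |
| Chen et al. (2026) | General, sparse | Convex | Support, irrepresentable design |
| This paper | Well-conditioned correlation, possibly dense | Polynomial time | Rates on every Gaussian design, with lower bounds |

*Table 1: Guarantees for regularized random effects.*

## 3 Reparameterization of the Linear Mixed Model

Chen and Dunson (2003) write $D=\Lambda\Gamma\Gamma'\Lambda$, with $\Lambda=\mathrm{diag}(d_1,\dots,d_q)\succeq0$ and $\Gamma$ unit lower triangular. If the eigenvalues of $\Gamma\Gamma'$ lie in $[1/\kappa,\kappa]$, then

$$\kappa^{-1}\Lambda^2\preceq D\preceq\kappa\Lambda^2.\tag{3}$$

We assume only (3), which does not depend on the order of the covariates. It restricts the correlation between the effects and places no restriction on $\Sigma$.

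Let $z_1,\dots,z_q$ be the coordinates of a generic covariate vector $z$. Give the linear forms in $z$ the inner product $\langle f,h\rangle=Ef(z)h(z)$, and define the operator

$$M=\sum_{j,j'}D_{jj'}\,z_j\otimes z_{j'}.$$

An estimate $\hat D$ defines $\hat M$ in the same way, and $\mathcal L(\hat D)=\|\hat M-M\|_F^2$.

For $T\subseteq\{1,\dots,q\}$, let $P_T$ project onto the span of $\{z_j:j\in T\}$, and put

$$M_T=P_T^\perp MP_T^\perp,\qquad \tau(T)=\operatorname{tr}M_T,\qquad F(T)=\|M_T\|_F.$$

The quantity $\tau(T)$ is the between-subject variance that random slopes on $T$ cannot explain. Thus $\tau(T)/\{\tau(T)+\sigma^2\}$ is a residual ICC. We write $w_j=P_T^\perp z_j/\|P_T^\perp z_j\|$, omitting indices whose residual is zero.

To remove the fixed effects, split the subjects into disjoint pairs $(i,i')$ and set

$$R=(y_{i1}-y_{i'1})(y_{i2}-y_{i'2}),\qquad Z^{(j)}=(z_{ij}+z_{i'j})/\sqrt2,\quad j=1,2.$$

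Given the random effects, the two observations are independent, and $(y_{ij}-y_{i'j})f(Z^{(j)})$ has mean $\langle f,z'(b_i-b_{i'})\rangle/\sqrt2$. Hence

$$E\{R\,f(Z^{(1)})\,h(Z^{(2)})\}=\langle f,Mh\rangle.\tag{4}$$

## 4 Variable Selection and Estimation via Regularization Penalties

Let $J=\lceil8\kappa^2\log m\rceil$. Divide the pairs into $2J+3$ batches of equal size $\nu\asymp m/\log m$, and put

$$\eta=C_0\sqrt{\log(qm)/\nu},$$

where $C_0$ is a large constant depending only on $\kappa$.

Given a set $T$ and two unused batches, we compute the following.

- From the vectors $Z^{(1)}$ of the first batch, regress each $z_j$ on $z_T$. Let $\hat w_j$ be the fitted residual, viewed as a linear form and divided by its residual standard error. Let $\hat\rho_{jj'}$ be the sample partial correlations.
- From the second batch, estimate (4) by a median of $\lceil48\log(qm)\rceil$ group means. Call the estimate $g(f,h)$.

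**Selection.** For each $k=2^l\le\eta^{-4/3}$, start from $T=\emptyset$ and perform $J$ rounds. Each round uses two new batches, shared between the values of $k$, and the criterion

$$Q(\theta)=2\sum_j\theta_j\{g(\hat w_j,\hat w_j)-\eta\}-\sum_{j,j'}\theta_j\theta_{j'}(\hat\rho_{jj'}^2+\eta^2),\qquad\theta\ge0.\tag{5}$$

This fits a working model of independent random effects, with variances $\theta_j$, to the residualized covariates. The term $2\eta\sum_j\theta_j$ is a ridge penalty on their standard deviations.

Starting at $\theta=0$, take $\lceil32\kappa^6k\rceil$ greedy steps. Each step maximizes $Q$ along the coordinate with the largest positive derivative, if there is one, and then rescales the whole vector optimally. At the end of the round, add the support of $\theta$ to $T$.

Let $T_l$ be the union of the final sets for $k=1,2,\dots,2^l$, and let $T_{-1}=\emptyset$.

**Estimation.** Take two new batches. List the selected covariates in the order $T_0,T_1\setminus T_0,\dots$, discarding any that is a linear combination of its predecessors. Let $\hat e_i$ be the fitted standardized residual of the $i$th covariate on its predecessors, and let $e_i$ be its population version.

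Fix $K=2^L\le\eta^{-2/3}$. Suppose that position $i$ belongs to $T_l\setminus T_{l-1}$, with $l\le L$. Take $T=T_{2L-l}$ and solve the linear program

$$\hat u\in\arg\min\Big\{\|u\|_1:\ \max_j\big|g(\hat w_j,\hat e_i)-(\hat\rho u)_j\big|\le3\kappa^2\eta\Big\},\tag{6}$$

with $\hat u=0$ if it is infeasible. This is a Dantzig selector (Candès and Tao, 2007). Define

$$\hat v_i=\sum_{i'\le|T|}g(\hat e_{i'},\hat e_i)\,\hat e_{i'}+\sum_j\hat u_j\hat w_j,$$

$$\hat M_K=\sum_{i\le|T_L|}(\hat v_i\otimes\hat e_i+\hat e_i\otimes\hat v_i)-\sum_{i,i'\le|T_L|}g(\hat e_i,\hat e_{i'})\,\hat e_i\otimes\hat e_{i'}.\tag{7}$$

Every form in (7) has known coefficients, so (7) defines a matrix $\hat D_K$. Symmetrizing it can only reduce the loss.

Selection in rounds from residuals follows the adaptive sampling idea of Deshpande et al. (2006). The principle that a full-rank coefficient covariance makes selection easier is known from joint sparse recovery (Davies and Eldar, 2012).

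## 5 Tuning Parameter Selection

The last batch chooses $K$ by a median-of-means comparison, as in Lugosi and Mendelson (2020) and Lecué and Lerasle (2020).

For a finite family $\mathcal C$ of matrices $D_a$, write $h_a=Z^{(1)\prime}D_aZ^{(2)}$. Let $U(a,a')$ be the median of $\lceil24\log(m|\mathcal C|)\rceil$ group means of $(R-h_a)^2-(R-h_{a'})^2$, and select

$$\hat a\in\arg\min_a\max_{a'}U(a,a').\tag{8}$$

Applying (8) to the matrices $\hat D_K$ gives the final estimator $\hat D$. It uses $\kappa$ but no other knowledge of the parameters.

The running time is polynomial in $m$ and $q$. Throughout, we count real arithmetic operations and allow Gaussian sampling. Solving (6) to accuracy $\eta$ changes only constants.

## 6 Asymptotics

We impose two conditions.

**C1.** $\Sigma_{jj}\le1$ for all $j$, $\mathrm{Var}(x_{ij}'\beta)\le1$ and $\sigma^2\le1$.

**C2.** Inequality (3) holds for a fixed $\kappa>1$ and some $d$ with $\sum_jd_j^2\le1$.

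The fixed effects may be dense and of any dimension. For $0<s\le2$, let $\mathcal P_s$ be the models satisfying C1 and C2 with $\sum_jd_j^s\le1$.

Sort $d$ in decreasing order and define

$$t_k=\sum_{j>k}d_{(j)}^2,\qquad\psi_l=\min_{1\le k\le2^l}(t_k+k\eta),\qquad\psi_{-1}=1.$$

Constants may depend on $\kappa$, $s$ and $n$ only. In Theorems 1 and 2, $q$ is arbitrary, subject to $\eta$ being smaller than a constant.

**Theorem 1 (selection).** *Under C1 and C2, with probability at least $1-1/m$, for all $k=2^l\le\eta^{-4/3}$,*

$$|T_l|\le Ck\log m,\qquad\tau(T_l)\le C\psi_l,\qquad F(T_l)^2\le C(t_k^2/k+k\eta^2).$$

In particular, $\sum_jd_j^2\,\mathrm{Var}(z_j\mid z_{T_l})\le C\psi_l$. So a covariate with a large random effect is either selected or close to the span of the selected ones.

**Theorem 2 (estimation).** *Under C1 and C2, with probability at least $1-1/m$,*

$$\mathcal L(\hat D)\le C\log^3m\min_{K=2^L\le\eta^{-2/3}}\Big\{K^2\eta^2+\frac{t_K^2}{K}+\eta\sum_{l=0}^L\big(2^l\psi_{l-1}\psi_{2L-l}\big)^{1/2}\Big\}.\tag{9}$$

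*On $\mathcal P_s$ this gives*

$$\mathcal L(\hat D)\le C\log^4m\,\big\{\eta^{2(4-s)/(4+s)}+\eta^{(6-s)/4}\big\}.\tag{10}$$

From now on let $q=\lfloor m^\alpha\rfloor$, for a fixed $\alpha\ge1$. An estimator *attains* the exponent $\gamma$ if $P(\mathcal L\le m^{-\gamma})\to1$ uniformly over $\mathcal P_s$. Let $\gamma^*(s)$ be the supremum of the exponents attained by arbitrary estimators. Let $\gamma^{\rm poly}(s)$ be the supremum for randomized polynomial-time estimators.

**Theorem 3 (minimax rate).** *For $0<s\le2$,*

$$\gamma^*(s)=\frac{4-s}{4+s},$$

*and the upper and lower bounds on the loss agree up to a power of $\log m$. On the subclass $\Sigma=I$ the minimax rate is the same, and it is reached in polynomial time for every $s$, up to logarithms.*

The computational bound uses a special case of the hardness assumption of Buhai et al. (2024). They support it with low-degree and statistical query lower bounds; see also Kelner et al. (2024).

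**Hypothesis H.** Let $w\in\mathbb R^{k^2+1}$ have $w_0=-1/\sqrt{k+1}$. Let its other coordinates form a uniformly random $k$-sparse vector with nonzero entries $\pm1/\sqrt{k+1}$. For each fixed $\delta\in(0,1)$, no randomized polynomial-time test distinguishes $\lfloor k^{2-\delta}\rfloor$ samples of $N(0,I)$ from as many samples of $N(0,I-\frac{k+1}{k+2}ww')$ with both error probabilities tending to zero.

**Theorem 4 (computational limit).** *Under H,*

$$\gamma^{\rm poly}(s)\le\frac{6-s}{8}\quad\text{for }\tfrac23\le s\le1,\qquad\gamma^{\rm poly}(s)\le\frac{2+s}{2+3s}\quad\text{for }0<s<\tfrac23.$$

*This holds even if $\beta=0$, the estimator is given $\Sigma$, and it may return any matrix.*

We have $(6-s)/8\ge\gamma^*(s)$ exactly when $s^2-10s+8\le0$. Also, $(2+s)/(2+3s)<\gamma^*(s)$ for $s<1$. Theorems 2–4 therefore give the main result.

**Corollary (phase transition).** *If $5-\sqrt{17}\le s\le2$, then $\gamma^{\rm poly}(s)=\gamma^*(s)$. Under H, $\gamma^{\rm poly}(s)<\gamma^*(s)$ for every $0<s<5-\sqrt{17}$, and*

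$$\gamma^{\rm poly}(s)=\min\Big\{\frac{4-s}{4+s},\ \frac{6-s}{8}\Big\}\qquad\text{for }\tfrac23\le s\le2.$$

| $s$ | $\gamma^*(s)$ | $\gamma^{\rm poly}(s)$ |
|---|---|---|
| $2$ (ridge) | $1/3$ | $1/3$ |
| $1$ (LASSO) | $3/5$ | $3/5$ |
| $3/4$ | $13/19$ | $21/32$, under H |
| $2/3$ | $5/7$ | $2/3$, under H |
| $1/2$ | $7/9$ | in $[11/16,\,5/7]$, under H |

*Table 2: Rate exponents under arbitrary collinearity.*

## 7 Discussion

The two exponents come from different obstacles. The first is statistical: a block of $K$ comparable effects has about $K^2$ unknown correlations. The second is computational. An effect with variance just below $m^{-1/2}$ cannot be detected individually through its variance, yet it can have an appreciable covariance with a large effect. Under collinearity, estimating these covariances contains a hard sparse regression problem. For $s\in[1,2]$, the range spanned by the Elastic Net, the first obstacle dominates.

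Theorem 1 gives one rigorous form to the ICC suggestion of Sidi et al. (2017). Under C1 and C2, $O(k\log m)$ efficiently selected covariates leave a residual between-subject variance of order at most $t_k+k\eta$.

The results have limits. For $s<2/3$ we prove a gap under H but do not determine its size. The upper bounds use Gaussian covariates and both inequalities in (3). The fixed effects are eliminated rather than selected. The matrix $\hat D$ need not be positive semidefinite, and its logarithmic factors have not been optimized. We do not claim that the penalized likelihood estimator of Sidi et al. attains these rates.

## A Appendix: Proofs

### A.1 Two lemmas

Conditions C1 and C2 give $\|M\|_F\le\operatorname{tr}M\le\kappa$ and $ER^4\le C$. A bilinear form $h$ in $(Z^{(1)},Z^{(2)})$ with associated operator $W$ has $Eh^2=\|W\|_F^2$. Gaussian hypercontractivity gives $(Eh^4)^{1/4}\le3\|W\|_F$, and (4) gives $ERh=\langle M,W\rangle$.

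By the Chebyshev and Hoeffding inequalities, a median of $G$ group means from $\nu$ observations errs by at most $3\sqrt{G/\nu}$ standard deviations, except with probability $e^{-G/8}$.

**Lemma 1.** *Take at most $m$ ordered sets $T$, each of size at most $\nu/2$, chosen independently of two batches. With probability at least $1-m^{-3}$, the following hold for all these sets and all indices.*

*(a) $|\hat\rho_{jj'}-\rho_{jj'}|\le\eta$, where $\rho_{jj'}=\langle w_j,w_{j'}\rangle$.*

*(b) $\|M^{1/2}(\hat w_j-w_j)\|\le\eta$ and $\|\hat w_j-w_j\|^2\le(|T|+1)\eta^2$.*

*(c) Let $\hat f,\hat h$ be any two fitted residuals, with population versions $f,h$. Then $g(\hat f,\hat h)$ is within $\eta$ of each of $\langle\hat f,M\hat h\rangle$, $\langle f,M\hat h\rangle$ and $\langle f,Mh\rangle$.*

*(d) Let $\Pi_T=\sum_i\hat e_i\otimes\hat e_i$, summed over the successive fitted residuals of $T$. Then $\|\Pi_T\|_{op}\le C$ and $\|\Pi_T-P_T\|_{op}^2\le|T|\eta^2$.*

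*Proof.* Put $\varepsilon=\eta/C_0$. Each bound below fails with probability at most $(qm)^{-6}$, and its constant does not depend on $C_0$.

Let $k$ be the dimension of the span of $z_T$. Let $X$ be the $\nu\times k$ standard Gaussian matrix of sample values of an orthonormal basis of that span, and put $S=X'X/\nu$. The Gaussian singular value bounds give $S\succeq cI$ and $\|S^{-1}-I\|_{op}^2\le C(k/\nu+\varepsilon^2)$.

The sample values of the $w_j$ are independent of $X$. Their residual cross-products are therefore Wishart, with scale $\rho$ and $\nu-k$ degrees of freedom. This gives (a). It also gives $\hat w_j=c_j(w_j-\delta_j)$ with $|c_j-1|\le C\varepsilon$, where $\delta_j\mid X\sim N(0,S^{-1}/\nu)$ in the chosen basis.

Tail bounds for Gaussian quadratic forms yield

$$\|M^{1/2}\delta_j\|^2\le C\varepsilon^2\operatorname{tr}M,\qquad\|\delta_j\|^2\le C(k/\nu+\varepsilon^2).$$

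This proves (b), with $C\varepsilon$ in place of $\eta$, and shows that $\|\hat w_j\|\le C$. Part (c) follows from these bounds and the median-of-means bound on the second batch.

The $\hat e_i$ are orthogonal for the inner product $S$, with squared norms $(\nu-i+1)/\nu$. Hence $(1-k/\nu)S^{-1}\preceq\Pi_T\preceq S^{-1}$ on the span, which gives (d). Take a union bound and choose $C_0$ large. ∎

**Lemma 2.** *Let $\mathcal C$ be independent of the batch used in (8), with $\log(m|\mathcal C|)\le c\nu$. With probability at least $1-m^{-3}$,*

$$\mathcal L(D_{\hat a})\le6\min_a\mathcal L(D_a)+C\log(m|\mathcal C|)/\nu.$$

*Proof.* Write $\mathcal L_a=\mathcal L(D_a)$ and $r=\mathcal L_a^{1/2}+\mathcal L_{a'}^{1/2}$. The variable in $U(a,a')$ equals $(h_{a'}-h_a)(2R-h_a-h_{a'})$. It has mean $\mathcal L_a-\mathcal L_{a'}$ and standard deviation at most $Cr(1+r)$. So, for all pairs simultaneously,

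$$|U(a,a')-\mathcal L_a+\mathcal L_{a'}|\le\tfrac12(\mathcal L_a+\mathcal L_{a'})+\varepsilon,\qquad\varepsilon=C\log(m|\mathcal C|)/\nu.$$

If $a^*$ minimizes the loss, then

$$\tfrac12\mathcal L_{\hat a}-\tfrac32\mathcal L_{a^*}-\varepsilon\le U(\hat a,a^*)\le\max_{a'}U(a^*,a')\le\tfrac32\mathcal L_{a^*}+\varepsilon.\qquad∎$$

### A.2 Proof of Theorem 1

The size bound holds by construction. Since $k\le\nu^{2/3}$, all sets have size at most $\nu/2$ for large $m$. Apply Lemma 1 in each round, conditionally on the earlier batches.

Fix $k$ and a round with current set $T$. Write $F=F(T)$, $\tau=\tau(T)$ and $W(\theta)=\sum_j\theta_jw_j\otimes w_j$. Then $\|W(\theta)\|_F^2=\sum\theta_j\theta_{j'}\rho_{jj'}^2$. Lemma 1(a) gives

$$\tfrac12\rho_{jj'}^2\le\hat\rho_{jj'}^2+\eta^2\le2\rho_{jj'}^2+3\eta^2.$$

Together with Lemma 1(c), this shows that for $\theta\ge0$,

$$Q(\theta)\le2\langle W(\theta),M_T\rangle-\tfrac12\|W(\theta)\|_F^2,\tag{11}$$

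$$Q(\theta)\ge2\langle W(\theta),M_T\rangle-2\|W(\theta)\|_F^2-4\eta\|\theta\|_1-3\eta^2\|\theta\|_1^2.\tag{12}$$

*A comparison point.* Let $\pi_j=d_j^2\|P_T^\perp z_j\|^2$. By (3), $\kappa^{-1}M_T\preceq W(\pi)\preceq\kappa M_T$. Therefore

$$\langle W(\pi),M_T\rangle\ge F^2/\kappa,\qquad\|W(\pi)\|_F^2\le\kappa\langle W(\pi),M_T\rangle,\qquad\|\pi\|_1\le\kappa\tau.$$

For $\theta^*=\pi/(2\kappa)$ we have $\|\theta^*\|_1\le\tau/2$. Since $\eta\tau\le1$, (12) gives

$$Q(\theta^*)\ge F^2/(2\kappa^2)-3\eta\tau.$$

*The greedy steps.* This is the usual greedy recursion (Barron et al., 2008). After rescaling, $\theta'\nabla Q(\theta)=0$. By concavity, the gap $\Delta=Q(\theta^*)-Q(\theta)$ is at most $\|\theta^*\|_1\max_j(\partial_jQ)_+$.

The next step gains at least $\max_j(\partial_jQ)_+^2/8$. While $\Delta>0$, this is at least $\Delta^2/(2\tau^2)$, so after $N$ steps $\Delta\le2\tau^2/N$. With $N=\lceil32\kappa^6k\rceil$, the output $\hat\theta$ satisfies

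$$Q(\hat\theta)\ge F^2/(2\kappa^2)-3\eta\tau-2\tau^2/N.$$

*Contraction.* Let $P$ project onto the span of those $w_j$ with $\hat\theta_j>0$. Since $W(\hat\theta)=PW(\hat\theta)P$, (11) gives $Q(\hat\theta)\le2\|PM_TP\|_F^2$. The value $F_+$ of $F$ after the round therefore satisfies

$$F_+^2\le F^2-\|PM_TP\|_F^2\le\Big(1-\frac1{4\kappa^2}\Big)F^2+\frac32\eta\tau+\frac{\tau^2}{N}.\tag{13}$$

Next, $\sum_j\pi_j^2\le\|W(\pi)\|_F^2\le\kappa^2F^2$. Separating the indices of the $k$ largest $d_j$ gives

$$\tau\le\kappa\|\pi\|_1\le\kappa^2\sqrt k\,F+\kappa t_k.\tag{14}$$

By (14), each of the last two terms of (13) is at most $F^2/(16\kappa^2)+C(k\eta^2+t_k^2/k)$. Hence

$$F_+^2\le\Big(1-\frac1{8\kappa^2}\Big)F^2+C(k\eta^2+t_k^2/k).$$

After $J$ rounds, $F^2\le\kappa^2/m+C(k\eta^2+t_k^2/k)$, and the first term is absorbed by the second. Then (14) gives $\tau\le C(k\eta+t_k)$.

Both $F$ and $\tau$ decrease when $T$ grows. Rounding any $k\le2^l$ up to a power of two now gives $\tau(T_l)\le C\psi_l$. ∎

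### A.3 Proof of Theorem 2

Apply Lemma 1 to all initial segments of the ordered list of selected covariates.

*One row.* Fix $i$ and its set $T$. By (3), $D=\Lambda G\Lambda$ for some $0\preceq G\preceq\kappa I$. For any form $f$ we have $Mf=\sum_jd_jc_jz_j$, where $c=G\Lambda(\langle z_j,f\rangle)_j$ satisfies $\|c\|^2\le\kappa\langle f,Mf\rangle$. Taking $f=\hat e_i$ gives

$$P_T^\perp M\hat e_i=\sum_ju_jw_j,\qquad u_j=d_jc_j\|P_T^\perp z_j\|.$$

By Cauchy–Schwarz and Lemma 1(b),

$$\|u\|_1\le\kappa\,\tau(T)^{1/2}\big(\langle e_i,Me_i\rangle^{1/2}+\eta\big)\le2\kappa^2.$$

Since $\langle w_j,M\hat e_i\rangle=(\rho u)_j$, Lemma 1(a,c) shows that $u$ is feasible in (6). Thus $\|\hat u\|_1\le\|u\|_1$ and $\|\rho(\hat u-u)\|_\infty\le10\kappa^2\eta$. It follows that

$$\Big\|\sum_j(\hat u_j-u_j)w_j\Big\|^2=(\hat u-u)'\rho(\hat u-u)\le C\eta\|u\|_1.$$

Replacing $w_j$ by $\hat w_j$ adds at most $C(|T|+1)\eta^2$, by Lemma 1(b). By Lemma 1(c,d), the first sum in $\hat v_i$ is within squared distance $C|T|\eta^2$ of $\Pi_TM\hat e_i$, and hence of $P_TM\hat e_i$. Therefore

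$$\|\hat v_i-M\hat e_i\|^2\le C\big[(|T|+1)\eta^2+\eta\{\tau(T)\langle e_i,Me_i\rangle\}^{1/2}\big].\tag{15}$$

*All rows.* Put $\Pi=\Pi_{T_L}$. If $\hat v_i$ and $g$ were exact, (7) would equal

$$M\Pi+\Pi M-\Pi M\Pi=M-(I-\Pi)M(I-\Pi).$$

For any forms $f_i$, we have $\|\sum_if_i\otimes\hat e_i\|_F^2\le\|\Pi\|_{op}\sum_i\|f_i\|^2$. Lemma 1(c,d) now gives

$$\mathcal L(\hat D_K)\le C\Big\{\sum_i\|\hat v_i-M\hat e_i\|^2+|T_L|^2\eta^2+F(T_L)^2\Big\}.$$

The $e_i$ belonging to $T_l\setminus T_{l-1}$ are orthonormal and orthogonal to the span of $T_{l-1}$. Over these positions,

$$\sum_i\langle e_i,Me_i\rangle^{1/2}\le\{|T_l|\,\tau(T_{l-1})\}^{1/2}.$$

Summing (15) and applying Theorem 1 and Lemma 2 proves (9).

*The class $\mathcal P_s$.* Here $d_{(j)}\le j^{-1/s}$, so $t_k\le k^{1-2/s}$. Taking $k=\min(2^l,\lceil\eta^{-s/2}\rceil)$ gives

$$\psi_l\le C\big(2^{l(1-2/s)}+\eta^{1-s/2}\big).$$

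Choose $K\le\eta^{-2s/(4+s)}<2K$. Then $K\le\eta^{-2/3}$ and $K\le\eta^{-s/2}$, so $(2^l\psi_{l-1})^{1/2}\le C2^{l(1-1/s)}$ for $l\le L$. The last term in the braces of (9) is thus at most

$$C\eta\sum_{l=0}^L\big\{2^{l/2}K^{1-2/s}+2^{l(1-1/s)}\eta^{1/2-s/4}\big\}.$$

The first part is at most $C\eta K^{3/2-2/s}$. For $s\le1$, the second is at most $C(L+1)\eta^{(6-s)/4}$. For $s>1$, it is at most $C(L+1)\eta K^{3/2-2/s}$, because $\eta^{1/2-s/4}\le K^{1/2-1/s}$.

Finally, $K^2\eta^2$, $K^{1-4/s}$ and $\eta K^{3/2-2/s}$ all have order $\eta^{2(4-s)/(4+s)}$. This proves (10). ∎

### A.4 Proof of Theorem 3

*Lower bound.* Take $\Sigma=I$, $\beta=0$ and $\sigma^2=1$. Let $K=\lceil Am^{s/(4+s)}\rceil$ for a large constant $A$.

For large $K$, at least half of the symmetric $K\times K$ sign matrices $S$ with zero diagonal satisfy $\|S\|_{op}\le3\sqrt K$. Greedy packing and Hoeffding's inequality give $e^{cK^2}$ of them that differ pairwise in at least a quarter of their off-diagonal entries. On the first $K$ coordinates put

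$$D_S=K^{-2/s}\Big(I+\frac{1-1/\kappa}{3\sqrt K}\,S\Big),$$

with zeros elsewhere. These models lie in $\mathcal P_s$, and their squared Frobenius distances have order $K^{1-4/s}$.

Given a subject's design matrix $Z$, the response covariance is $I+ZD_SZ'\succeq I$. The Kullback–Leibler divergence between two of the models is therefore at most

$$\tfrac m2E\|Z(D_S-D_{S'})Z'\|_F^2=\tfrac m2n(n+1)\|D_S-D_{S'}\|_F^2\le CmK^{1-4/s},$$

where the equality uses $\operatorname{tr}(D_S-D_{S'})=0$. For large $A$ this is a small multiple of $K^2$. By Fano's inequality, every estimator has loss at least $cm^{-(4-s)/(4+s)}$, with probability at least $1/2$, under one of these models.

*Upper bound.* Theorem 2 covers $s\ge1$, so let $s<1$ and sort $d$. For an integer $K$, at most $K^2(1+2\log K)$ positions $(i,j)$ have $ij\le K^2$. The rows of $G$ have norm at most $\kappa$, so the other entries satisfy

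$$\sum_{ij>K^2}|D_{ij}|\le2\kappa\sum_ii^{-1/s}\max(i,K^2/i)^{1/2-1/s}\le8\kappa K^{3/2-2/s}.\tag{16}$$

Apply Maurey's sampling argument to these entries: draw $K^2$ of them with probabilities proportional to their absolute values, and form the unbiased average. Since $\|z_i\otimes z_j\|_F\le1$, some draw has squared error at most $CK^{1-4/s}$.

Let $\mathcal C$ consist of all matrices with at most $K^2(2+2\log K)$ nonzero entries, each in $m^{-2}\mathbb Z\cap[-10\kappa,10\kappa]$. Take $K=\lceil m^{s/(4+s)}\rceil$. Then $\mathcal C$ contains a matrix of loss at most $CK^{1-4/s}$, and $\log|\mathcal C|\le CK^2\log^2m$. Lemma 2 gives the rate.

When $\Sigma=I$, the estimates $g(z_i,z_j)$ are within $\eta$ of $D_{ij}$ with high probability. Hard thresholding at $2\eta$ has loss at most $C\sum_{i,j}\min(D_{ij}^2,\eta^2)$. By (16), this is at most $C(K^2\eta^2\log m+\eta K^{3/2-2/s})$. Take $K\asymp\eta^{-2s/(4+s)}$. ∎

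### A.5 Proof of Theorem 4

We turn an estimator that is too accurate into a test contradicting H. The difficulty is that (3) forces each hidden covariate to carry some independent random variation. The test must simulate this variation without knowing which covariates are the hidden ones. Gaussian cloning and rejection sampling are standard tools in such reductions (Brennan et al., 2018).

Notation in this proof is local. *Negligible* means smaller than every power of $1/m$. The symbol $\tilde O$ hides powers of $\log m$ and, for random quantities, an event of negligible probability.

**Step 1: parameters.** Set

$$(a,c)=\Big(\frac s4,\frac{2-s}8\Big)\ \text{ if }\tfrac23\le s\le1,\qquad a=c=\frac s{2+3s}\ \text{ if }s<\tfrac23.$$

In both cases

$$0<c\le\min(a,\tfrac16),\qquad 2a/s\ge\tfrac12,\qquad a+2c-1=-2a/s.$$

The bound to be proved is $\gamma^{\rm poly}\le1-a-c$. Suppose that a polynomial-time estimator attains some $\gamma>1-a-c+3\delta$, with $\delta\in(0,1)$. Given $k$, put

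$$N=\lfloor k^{2-\delta}\rfloor,\qquad m=\lceil k^{1/c}\rceil,\qquad B=\lceil m^{a-c}\rceil,$$

$$\theta=m^{-2a/s-\delta},\qquad\lambda^2=Nm^{-1-2\delta},\qquad\zeta=k^\delta,\qquad h=\lambda+k\theta.$$

We have $Bk\le2m^a$, $h\le2m^{c-1/2}$ and $B\lambda^2\gtrsim m^{a+c-1-3\delta}$. Each of the following therefore tends to zero at a polynomial rate:

$$Bk\theta^{s/2},\qquad Bk\lambda^2/\theta,\qquad\zeta^2\theta\sqrt m,\qquad mh^4,\qquad m^{-\gamma}/(B\lambda^2).\tag{17}$$

Write the data in H as columns $x_0,\dots,x_{k^2}\in\mathbb R^N$. In the spiked case the precision matrix is $I+(k+1)ww'$. If $S$ and $\varsigma_j$ are the planted support and signs, then

$$x_0=\mu+e,\qquad\mu=\tfrac12\sum_{j\in S}\varsigma_jx_j,$$

where $e\sim N(0,I/2)$ is independent of $x_1,\dots,x_{k^2}$. The entries of $\mu$ are i.i.d. Gaussian with variance $1/2-1/(k+2)$.

**Step 2: a random mixed model.** A *block* consists of $4k^2+k$ columns in uniformly random order. Of these, $k$ have the joint law of the planted columns, with their signs. The rest are independent $N(0,I_N)$.

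Take $B$ independent blocks. For block $t$, let $S_t$ be the planted positions, and let $A_t$ be the matrix with columns $a_{tj}=x_{tj}/(2\sqrt N)$. Put

$$v_t=\lambda\sum_{j\in S_t}\varsigma_{tj}a_{tj},\qquad M_t=\theta\sum_{j\in S_t}a_{tj}a_{tj}'.$$

Outside an event of negligible probability, all blocks satisfy $\|a_{tj}\|\le1$, $\|A_t\|_{op}\le\zeta$ and $\lambda^2/3\le\|v_t\|^2\le\lambda^2$. We work on this event.

Each observation has independent standard Gaussian variables $u\in\mathbb R$ and $\xi_1,\dots,\xi_B\in\mathbb R^N$. Its covariates are $u$ and all the $a_{tj}'\xi_t$. There are fewer than $q$ of these, and we pad with zeros.

The effect of $u$ is $b_0\sim N(0,d_0^2)$, where $d_0=2^{-1/s}$. For $j\in S_t$, the effect of $a_{tj}'\xi_t$ is $\lambda\varsigma_{tj}b_0$ plus an independent $N(0,\theta)$ variable. All other effects vanish. Take $\beta=0$ and $\sigma^2=1-\sum_t\operatorname{tr}M_t$, which is at least $1/2$ for large $k$.

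On the active coordinates, $D=\Lambda\Gamma\Gamma'\Lambda$ with $\Lambda=\mathrm{diag}(d_0,\sqrt\theta,\dots,\sqrt\theta)$ and $\|\Gamma-I\|_{op}^2\le Bk\lambda^2/\theta$. By (17), the model lies in $\mathcal P_s$ for large $k$. Its $\Sigma$ is determined by the $A_t$.

From an estimate $\hat D$, form $\hat v_t=d_0^{-2}\sum_j\hat D_{0,tj}a_{tj}$. Writing (2) in the coordinates $(u,\xi_1,\dots,\xi_B)$ gives

$$\mathcal L(\hat D)\ge d_0^4\sum_t\|\hat v_t-v_t\|^2.$$

If $t^*$ is an independent uniform index, then (17) and Markov's inequality give

$$\|\hat v_{t^*}-v_{t^*}\|=o_P(\lambda).\tag{18}$$

**Step 3: drawing responses before covariates.** Fix the blocks and $t^*$. For one subject, stack the latent variables as $u\in\mathbb R^n$ and $\Xi_t\in\mathbb R^{n\times N}$. Write $\Xi$, $v$, $M_*$ and $A$ for the objects of block $t^*$. Put

$$\omega=u+\sum_{t\ne t^*}\Xi_tv_t,\qquad V=d_0^2\omega\omega'+I+\sum_{t\ne t^*}\{\Xi_tM_t\Xi_t'-(\operatorname{tr}M_t)I\}.$$

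Under the true law $P_1$, the response given the latent variables is $N(0,V+E)$, where

$$E=d_0^2(\omega v'\Xi'+\Xi v\omega'+\Xi vv'\Xi')+\Xi M_*\Xi'-(\operatorname{tr}M_*)I.$$

Both $V$ and $V+E$ dominate $I/2$.

Define a second law $P_2$ as follows. Draw $u$ and the $\Xi_t$ with $t\ne t^*$, and then $y\sim N(0,V)$. Put

$$\Omega=V^{-1}yy'V^{-1}-V^{-1},\qquad\varphi=d_0^2\Omega\omega,$$

and draw

$$\Xi\sim N(\varphi v',\ I+\Omega\otimes M_*).\tag{19}$$

The first Kronecker factor acts on rows. The covariance is positive definite because $\Omega\succeq-2I$ and $\operatorname{tr}M_*\le h\to0$.

We claim that the squared Hellinger distance between $P_1$ and $P_2$ is $\tilde O(h^4)$. Under either law, Gaussian tail bounds give

$$\|y\|+\|\omega\|=\tilde O(1),\qquad\|\Xi v\|+\operatorname{tr}(\Xi M_*\Xi')=\tilde O(h).\tag{20}$$

Let $P_0$ be $P_2$ with $\Xi$ replaced by an independent standard Gaussian matrix, and put

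$$\ell=\varphi'\Xi v+\tfrac12\operatorname{tr}\big[\Omega\{\Xi M_*\Xi'-(\operatorname{tr}M_*)I\}\big].$$

On (20), Taylor expansion of the Gaussian log density in its covariance gives

$$\log(dP_1/dP_0)=\tfrac12\operatorname{tr}(\Omega E)+O\{\|E\|_F^2(1+\|y\|^2)\}=\ell+\tilde O(h^2).$$

For $P_2$, let $X$ and $X_0$ be the vectorizations of $\Xi$ and $\varphi v'$, and let $W=\Omega\otimes M_*$. On (20), each of $\|X_0\|$, $\|W\|_F$ and $\|WX\|$ is $\tilde O(h)$. The last bound holds because

$$\|WX\|^2\le\|\Omega\|_{op}^2\|M_*\|_{op}\operatorname{tr}(\Xi M_*\Xi').$$

Using $(I+W)^{-1}=I-W+W(I+W)^{-1}W$, we obtain

$$\log(dP_2/dP_0)=X_0'X+\tfrac12(X'WX-\operatorname{tr}W)+\tilde O(h^2)=\ell+\tilde O(h^2).$$

The two log densities thus differ by $\tilde O(h^2)$, outside an event that is negligible under both laws. This proves the claim. By (17), the laws of $m$ independent subjects are at total variation distance $o(1)$.

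**Step 4: simulating $P_2$ from the data in H.** Choose $t^*$ uniformly and generate all the other blocks. For every subject, generate $u$, the $\Xi_t$ with $t\ne t^*$, and $y\sim N(0,V)$. None of this involves block $t^*$.

Now stack the subjects, so that $\varphi\in\mathbb R^{mn}$ and $\Omega$ is block diagonal. Then $\|\varphi\|+\|\Omega\|_F=\tilde O(\sqrt m)$. Condition on everything generated so far. It remains to build block $t^*$ and to draw the stacked version of (19). We analyze the construction in the spiked case. If any operation below cannot be carried out, the test declares the null.

*Auxiliary vectors.* Let $f_0$ and $f_1$ be the densities of $N(0,I_{mn})$ and $N(0,I+2\zeta^2\theta\Omega)$. By (17), $\|\zeta^2\theta\Omega\|_F$ is polynomially small. The Hanson–Wright inequality then shows that $\{f_1>2f_0\}$ has negligible probability under $f_1$. Hence the density $f^\circ\propto\min(2f_0,f_1)$ is at negligible total variation distance from $f_1$.

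Carry out the following operations.

1. Draw $4k^2$ vectors from $f_0$, and mark each with probability $\min\{1,f_1/(2f_0)\}$.
2. Add $k$ further marked vectors, by repeating the same experiment at most $m$ times.
3. Attach the input columns $x_1,\dots,x_{k^2}$ to distinct, uniformly chosen marked vectors. Attach fresh $N(0,I_N)$ columns to all remaining vectors.
4. Permute the pairs uniformly.

The marking probability tends to $1/2$, so there are enough marked vectors except with negligible probability.

Given their number, the marked vectors are i.i.d. with density $f^\circ$. The unplanted columns, whether input or fresh, are i.i.d. and independent of $x_0$ and the planted columns. So the output has the same law as if the $k$ extra vectors had been attached to the planted columns.

Up to negligible total variation error, the columns therefore form a block, with $v=\lambda\mu/\sqrt N$. Given this block, the auxiliary vectors are independent, with density $f_1$ at planted positions and $f_0$ elsewhere. Collect them as the columns of a matrix $H$.

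*The covariance in (19).* For an independent standard Gaussian matrix $G_2$, put

$$\Xi^{(2)}=HA'/\zeta+G_2(I-AA'/\zeta^2)^{1/2}.$$

Given the block, this is centered Gaussian with covariance $I+2\Omega\otimes M_*$.

*The mean in (19).* Draw $g\sim N(0,I_N)$ and let $x^\pm=x_0\pm g$. Given the block, $x^+\sim N(\mu,\frac32I)$. For another independent standard Gaussian matrix $G_1$, put

$$\Xi^{(1)}=\lambda\sqrt{2/N}\,\varphi(x^+)'+\big(I-3\lambda^2\varphi\varphi'/N\big)^{1/2}G_1.$$

The square root exists because $\lambda^2\|\varphi\|^2/N=\tilde O(m^{-2\delta})$. Given the block, $\Xi^{(1)}\sim N(\sqrt2\,\varphi v',I)$, independently of $\Xi^{(2)}$.

Thus $\Xi=(\Xi^{(1)}+\Xi^{(2)})/\sqrt2$ has the law (19). The construction takes polynomial time and never uses the planted support of the input.

**Step 5: the test.** Run the estimator on the simulated data. Declare the spiked case if

$$\hat v_{t^*}'x^->\tfrac12\sqrt N\,\|\hat v_{t^*}\|.$$

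Under the null, $x^-\sim N(0,2I)$ is independent of $x^+$, and hence of everything the estimator sees. The probability of a false declaration tends to zero.

In the spiked case, Steps 3 and 4 show that the joint law of the blocks, $t^*$ and the data is within $o(1)$ of the law in Step 2. Hence (18) holds, and $\hat v_{t^*}/\|\hat v_{t^*}\|$ is within $o_P(1)$ of $\mu/\|\mu\|$. Since $x^-=\mu+e-g$ has norm $O_P(\sqrt N)$,

$$\hat v_{t^*}'x^-/\|\hat v_{t^*}\|=\sqrt{N/2}\,\{1+o_P(1)\}.$$

This exceeds $\frac12\sqrt N$ with probability tending to one. Both error probabilities vanish, which contradicts H. ∎
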